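\documentclass[11pt,a4paper]{article}
\usepackage[left=2.0cm,top=2.45cm,bottom=2.45cm,right=2.0cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dint}{\textup{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hF}{\widehat F}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\VV{\mathbb{V}}
\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\sfN{{\sf N}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}

\begin{document}

\title{\bfseries A distribution-free Lyapunov theorem\\ for Poisson polytopes}
\author{Claude}
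\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the convex hull of a Poisson process in $\RR^d$ with an arbitrary finite intensity measure. Let $F$ be its content with respect to an arbitrary $\sigma$-finite measure, or one of its intrinsic volumes, and suppose that $F$ has finite positive variance. It is shown that the classical Lyapunov condition, imposed on the losses caused by deleting single points, implies a central limit theorem. If $L$ is the Lyapunov ratio of order $p\in(2,3]$, the Wasserstein distance to the Gaussian law is at most $C_p\,d\,L\log(e+1/L)$. For $p=3$ and $d\geq15$ this is optimal up to an absolute constant, including the factor $d$ and the logarithm. The result follows from moment and normal approximation bounds for a class of functionals on abstract Poisson spaces, which involve first-order difference operators only. Applications to high-dimensional Poisson polytopes with vertices on the sphere and to Poisson cylinder models are given.
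\end{abstract}

\section{Introduction}

Gusakova, Sambale and Th\"ale \cite{GST} proposed to study Poisson polytopes without regularity assumptions. They considered the functional $F=\zeta(\conv(\eta))$, where $\eta$ is a finite Poisson process in $\RR^d$ and $\zeta$ is a probability measure, and required only that neither $\zeta$ nor the intensity measure charges hyperplanes. Using that a simplex has $d+1$ vertices, they bounded the sum $V^+$ of the squared losses $F(\eta)-F(\eta-\delta_x)$, $x\in\eta$, by $d+1$. Related estimates were obtained for intrinsic volumes and for Poisson cylinder models. Such bounds yield concentration inequalities, see also \cite{APS,BP}. However, they do not describe $F$ on the scale of its standard deviation, and it is natural to ask whether anything can be said on that scale in the same generality.

Central limit theorems for random polytopes have been proved for one class of distributions at a time. After the planar results of Groeneboom \cite{Gro}, smooth convex bodies were treated in \cite{Rei,LSY}, Gaussian points in \cite{BV}, polytopes in \cite{BR} and arbitrary planar convex bodies in \cite{Par,Tha}. Each proof uses the geometry of the model to show that distant parts of the boundary are almost independent. The general normal approximation bounds on Poisson spaces need similar input. Second-order Poincar\'e inequalities \cite{LPS,Tra,TY} ask for estimates on the interaction of two added points, and stabilization methods \cite{BM,LPY,LSY} ask that the effect of a point can be localized. Abstract hull operators were studied by Last and Molchanov \cite{LM}, whose normal approximation results concern a different quantity, a sum over the vertices minus its random compensator.

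In this paper we show that for convex hulls no estimate of the interactions is needed. Let $\eta$ be a Poisson process in $\RR^d$ with any finite intensity measure. Let $F$ be $\zeta(\conv(\eta))$ for any $\sigma$-finite measure $\zeta$, or an intrinsic volume $V_i(\conv(\eta))$ with $1\le i\le d$, and suppose that its variance $\sigma^2$ is finite and positive. For $p\in(2,3]$ put
$$
L_p:=\sigma^{-p}\,\EE\sum_{x\in\eta}\big(F(\eta)-F(\eta-\delta_x)\big)^p.
$$
This is the ratio appearing in Lyapunov's theorem for independent summands, with the summands replaced by the losses. Our main result, Theorem \ref{thm:hull}, states that the Wasserstein distance to a standard Gaussian random variable $N$ satisfies
\begin{equation}\label{eq:intro}
d_W\Big({F-\EE[F]\over\sigma},N\Big)\leq C_p\,d\,L_p\log\Big(e+{1\over L_p}\Big),
\end{equation}
where $C_p$ depends on $p$ only. Thus, in a fixed dimension, $L_p\to0$ implies asymptotic normality, however the two measures vary. For independent summands there is no logarithm. Here it cannot be removed, and neither can the factor $d$: by Theorem \ref{thm:sharp}, the bound for $p=3$ is attained up to an absolute constant in every dimension $d\geq15$.

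Only two facts from convexity enter the proof, Carath\'eodory's theorem and separation by half-spaces. They are formulated abstractly in Section \ref{sec:hull}. In Section \ref{sec:Lp} we start from the Malliavin--Stein identity of \cite{PSTU} and integrate by parts a second time, as in the cumulant expansions of \cite{NP}. This produces interactions of two kinds. Either two points are both needed to cover a location, or each of them covers it alone. The first kind is controlled by a version of the vertex count from \cite{GST}. For the second kind both points lie in a common empty half-space, and we apply an $\varepsilon$-net estimate \cite{HW,VC} on the level sets of the conditional add-one cost. Such estimates were used for random polytopes by Vu \cite{Vu}. The resulting bound contains the logarithm of the $p$-th moment of $F$. In Section \ref{sec:main} we remove this term by a self-bounding argument, which also gives a Rosenthal-type moment inequality for $p\in(2,3]$.

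Section \ref{sec:appl} contains the geometric results. Besides \eqref{eq:intro} and its optimality, we prove a central limit theorem in growing dimension. If $\eta$ consists of on average $\gamma\to\infty$ uniform points on $\SS^{d-1}$, then $V_i(\conv(\eta))$ is asymptotically normal as soon as $\gamma\geq(ed/i)^{Ci}$ with an absolute constant $C$. For fixed $i$, polynomially many points suffice. We also treat Poisson cylinder models.

We point out the limits of these results. The ratio $L_p$ still has to be estimated in each application. We do not treat Lindeberg's condition, face numbers or samples of fixed size, and for the Kolmogorov distance we only obtain the usual consequence $d_K\leq2\sqrt{d_W}$.

\section{Hull functionals of Poisson processes}\label{sec:hull}

Let $\XX$ be a Borel space and $\sfN(\XX)$ the space of finite counting measures on $\XX$. Throughout, $\eta$ is a Poisson process on $\XX$ with finite intensity measure $\mu$, which may have atoms. For a function $G$ on $\sfN(\XX)$ the \textbf{difference operators} are
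$$
D_xG(\xi):=G(\xi+\delta_x)-G(\xi),\qquad D^2_{x,z}G:=D_z(D_xG),
$$
and we omit the argument if it is $\eta$. We use the Mecke formula \cite[Theorem 4.1]{LP} and refer to that monograph for background material.

Let $(\YY,\zeta)$ be a $\sigma$-finite measure space. Let $(y,\xi)\mapsto I_y(\xi)\in\{0,1\}$ be measurable on $\YY\times\sfN(\XX)$ and non-decreasing in $\xi$. We read $I_y(\xi)=1$ as `$y$ is covered by $\xi$' and call
$$
F(\xi):=\int_\YY I_y(\xi)\,\zeta(\dint y)
$$
a \textbf{hull functional}. The \textbf{pivotal set} of $y$ is $P_y(\xi):=\{x\in\XX:D_xI_y(\xi)=1\}$. With $P_y:=P_y(\eta)$ we have
\begin{equation}\label{eq:DF}
D_xF=\int_\YY\one\{x\in P_y\}\,\zeta(\dint y)\geq0.
\end{equation}

The \textbf{VC dimension} of a class $\cR$ of measurable subsets of $\XX$ is the largest size of a set all of whose subsets are traces of members of $\cR$. We call $\cR$ \textbf{separable} if it has a countable subclass $\cR_0$ such that each $\one_R$, $R\in\cR$, is a pointwise limit of indicators of sets in $\cR_0$. For $k,v\in\NN$ we consider the following conditions.
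\begin{itemize}
\item[$(C_k)$] If $I_y(\xi)=1$, then $I_y(\xi')=1$ for some $\xi'\leq\xi$ with $\xi'(\XX)\leq k$.
\item[$(S_v)$] There is a separable class $\cR$ of VC dimension at most $v$ such that each non-empty pivotal set $P_y(\xi)$ is contained in some $R\in\cR$ with $\xi(R)=0$.
\end{itemize}
Neither condition involves $\mu$ or $\zeta$. If $F=F(\eta)$ is square integrable with variance $\sigma^2:=\VV(F)>0$, we put $\hF:=(F-\EE[F])/\sigma$ and define the \textbf{Lyapunov ratio}
$$
L_p:=\sigma^{-p}\,\EE\int_\XX(D_xF)^p\,\mu(\dint x)=\sigma^{-p}\,\EE\int_\XX\big(F(\eta)-F(\eta-\delta_x)\big)^p\,\eta(\dint x).
$$
The \textbf{Wasserstein distance} $d_W(\hF,N)$ is the supremum of $|\EE[h(\hF)]-\EE[h(N)]|$ over all $1$-Lipschitz functions $h$.

Our first lemma describes the two kinds of interaction. For finite $\zeta$ we have $D^2_{x,z}F=J^+_{x,z}-J^-_{x,z}$, where
$$
J^\pm_{x,z}(\xi):=\zeta\big(\{y:D^2_{x,z}I_y(\xi)=\pm1\}\big).
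$$
Both terms are symmetric in $x$ and $z$.

\begin{lemma}[Second-order differences]\label{lem:second}
For all $x,z\in\XX$ and $\xi\in\sfN(\XX)$,
\begin{equation}\label{eq:Jminus}
J^-_{x,z}(\xi)=\int_\YY\one\{x,z\in P_y(\xi)\}\,\zeta(\dint y).
\end{equation}
If $(C_k)$ holds, then also
\begin{equation}\label{eq:Jplus}
\int_\XX J^+_{x,z}(\xi-\delta_z)\,\xi(\dint z)\leq(k-1)\int_\YY\one\{x\in P_y(\xi)\}\,\zeta(\dint y).
\end{equation}
\end{lemma}
\begin{proof}
By monotonicity, $D^2_{x,z}I_y(\xi)=-1$ if and only if $I_y(\xi)=0$ and $I_y(\xi+\delta_x)=I_y(\xi+\delta_z)=1$. This is \eqref{eq:Jminus}.

For \eqref{eq:Jplus} fix $y$ and write $\xi=\delta_{z_1}+\ldots+\delta_{z_n}$. If $D^2_{x,z_j}I_y(\xi-\delta_{z_j})=1$, then $x\in P_y(\xi)$ and $I_y(\xi-\delta_{z_j}+\delta_x)=0$. By $(C_k)$ some sublist of $x,z_1,\ldots,z_n$ with at most $k$ entries covers $y$. This sublist has to contain the entry $x$ and every such entry $z_j$. Hence there are at most $(k-1)\one\{x\in P_y(\xi)\}$ such indices $j$. It remains to integrate over $y$.
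\end{proof}

The next lemma is a Poisson version of the $\varepsilon$-net theorem \cite{HW,VC}. We include the classical symmetrization argument.

\begin{lemma}[Empty sets]\label{lem:net}
Let $\cR$ be separable with VC dimension at most $v$, and let $\pi$ be a Poisson process on $\XX$ with finite intensity measure $\rho$. Put $X:=\sup\{\rho(R):R\in\cR,\ \pi(R)=0\}$, where $\sup\varnothing:=0$. Then, for each $b\geq1$,
$$
\|X\|_b\leq C_b\,v\log(e+\rho(\XX)),
$$
where $C_b$ depends on $b$ only.
\end{lemma}
\begin{proof}
By dominated convergence the supremum does not change if $\cR$ is replaced by $\cR_0$, so that $X$ is measurable. Let $\pi'$ be an independent copy of $\pi$ and let $r\geq8$. If $\rho(R)>r$, then $\PP(\pi'(R)\geq r/2)\geq1/2$ by Chebyshev's inequality. Thus
$$
\PP(X>r)\leq2\,\PP\big(\pi(R)=0\text{ and }\pi'(R)\geq r/2\text{ for some }R\in\cR_0\big).
$$
Given the $n$ points of $\pi+\pi'$, each belongs to $\pi$ independently with probability $1/2$. By Sauer's lemma \cite{Sau}, $\cR$ has at most $\sum_{j\leq v}\binom{n}{j}$ traces on these points. As $n$ is Poisson distributed with mean $2\rho(\XX)$, it follows that
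$$
\PP(X>r)\leq2^{1-r/2}\sum_{j=0}^v{(2\rho(\XX))^j\over j!}\leq2^{1-r/2}(1+2\rho(\XX))^v.
$$
Integrating this tail bound proves the claim.
\end{proof}

Finally, we recall a covariance identity. Attach independent uniform marks from $[0,1]$ to the points of $\eta$. This gives a Poisson process $\hat\eta$ on $\XX\times[0,1]$. Let $\cF_t$ be the $\sigma$-field generated by its restriction to $\XX\times[0,t)$, and let $\eta_t$ consist of the points of $\eta$ with mark less than $t$. By \cite[Theorem 1.5]{LP11}, square integrable functionals $G,H$ of $\hat\eta$ satisfy
\begin{equation}\label{eq:cov}
\operatorname{Cov}(G,H)=\EE\int_0^1\int_\XX\EE[D_{(x,t)}G\,|\,\cF_t]\;\EE[D_{(x,t)}H\,|\,\cF_t]\,\mu(\dint x)\,\dint t.
\end{equation}
By Jensen's inequality this contains the well-known lower bound
\begin{equation}\label{eq:chaos}
\VV(F)\geq\int_\XX(\EE[D_xF])^2\,\mu(\dint x).
\end{equation}

\section{$L^p$-estimates for the interaction terms}\label{sec:Lp}

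In this section $F$ is a hull functional with $\zeta(\YY)<\infty$ and $\sigma=1$. In particular, $F$ is bounded. We fix $p=2+\delta$ with $\delta\in(0,1]$ and write
$$
L:=L_p,\qquad m:=\EE[|\hF|^p].
$$
Both numbers are finite and positive. The letter $C$ denotes constants depending on $p$ only, which may change from line to line.

Put $U_t(x,\xi):=\EE[D_xF(\xi+\eta-\eta_t)]$ for deterministic $\xi$, and
$$
u_t(x):=U_t(x,\eta_t)=\EE[D_xF\,|\,\cF_t],\qquad u_t^z(x):=U_t(x,\eta_t+\delta_z)=\EE[D_xF(\eta+\delta_z)\,|\,\cF_t].
$$
By Jensen's inequality,
\begin{equation}\label{eq:uL}
\EE\int_\XX u_t(x)^{1+\delta}D_xF\,\mu(\dint x)=\EE\int_\XX u_t(x)^p\,\mu(\dint x)\leq L\qquad\text{for all }t\in[0,1].
\end{equation}
For $\alpha\in\{\delta,1\}$ we define
$$
A_{\alpha,t}(y):=\int_{P_y}u_t(x)^\alpha\,\mu(\dint x),\qquad A_\alpha(y):=\int_0^1A_{\alpha,t}(y)\,\dint t,\qquad T:=\EE\int_\YY A_1(y)A_\delta(y)\,\zeta(\dint y).
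$$

\begin{proposition}[Approximate Stein identity]\label{prop:stein}
Suppose that $(C_k)$ holds. Let $f\in C^1(\RR)$ satisfy $|f'(a)-f'(b)|\leq|a-b|^\delta$ for all $a,b\in\RR$. Then
$$
\big|\EE[\hF f(\hF)]-\EE[f'(\hF)]\big|\leq4kL+2T.
$$
\end{proposition}
\begin{proof}
Consider the bounded functional
$$
\Gamma:=\int_0^1\int_\XX D_xF\;u_t(x)\,\mu(\dint x)\,\dint t
$$
of $\hat\eta$. By \eqref{eq:cov} we have $\EE[\Gamma]=1$ and
$$
\EE[\hF f(\hF)]=\EE\int_0^1\int_\XX D_xf(\hF)\,u_t(x)\,\mu(\dint x)\,\dint t.
$$
Since $|D_xf(\hF)-f'(\hF)D_xF|\leq(D_xF)^{1+\delta}$, H\"older's inequality and \eqref{eq:uL} give
\begin{equation}\label{eq:first}
\big|\EE[\hF f(\hF)]-\EE[f'(\hF)]\big|\leq L+|\operatorname{Cov}(f'(\hF),\Gamma)|.
\end{equation}

We apply \eqref{eq:cov} again. With $w_s(z):=\EE[D_zf'(\hF)\,|\,\cF_s]$, which satisfies $|w_s(z)|\leq u_s(z)^\delta$ by Jensen's inequality, we get
$$
\operatorname{Cov}(f'(\hF),\Gamma)=\EE\int_0^1\int_\XX w_s(z)\,D_{(z,s)}\Gamma\,\mu(\dint z)\,\dint s.
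$$
Adding the point $(z,s)$ changes the integrand of $\Gamma$ by
$$
u_t(x)D^2_{x,z}F\quad\text{if }t\leq s,\qquad\quad D_xF(\eta+\delta_z)\,u_t^z(x)-D_xF\;u_t(x)\quad\text{if }t>s.
$$
Put $h_t(x,z):=u_t^z(x)-u_t(x)=\EE[D^2_{x,z}F\,|\,\cF_t]$, which is symmetric in $x$ and $z$. The conditional expectations of these two changes, given $\cF_{\max\{s,t\}}$, are $u_t(x)h_s(x,z)$ and $(u_t(x)+u_t^z(x))h_t(x,z)$, respectively. In the first case we interchange the names of $(x,t)$ and $(z,s)$. It follows that $|\operatorname{Cov}(f'(\hF),\Gamma)|$ is at most
\begin{equation}\label{eq:tri}
\iint_{0<s<t<1}\EE\int_{\XX^2}\Big[u_s(z)u_t(x)^\delta+u_s(z)^\delta\big(u_t(x)+u_t^z(x)\big)\Big]\,|h_t(x,z)|\,\mu^2(\dint(x,z))\,\dint s\,\dint t.
\end{equation}
We split this integral according to the sign of $h_t(x,z)$.

Where $h_t(x,z)<0$ we have $u_t^z(x)\leq u_t(x)$ and $|h_t(x,z)|\leq\EE[J^-_{x,z}\,|\,\cF_t]$. By \eqref{eq:Jminus}, this part of \eqref{eq:tri} is at most
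$$
2\iint_{s<t}\EE\int_\YY\big(A_{1,s}(y)A_{\delta,t}(y)+A_{\delta,s}(y)A_{1,t}(y)\big)\,\zeta(\dint y)\,\dint s\,\dint t=2T.
$$

Where $h_t(x,z)>0$ we have $u_t(x)\leq u_t^z(x)$ and $h_t(x,z)\leq\EE[J^+_{x,z}\,|\,\cF_t]$. Since $ab^\delta+a^\delta b\leq a^{1+\delta}+b^{1+\delta}$ for $a,b\geq0$, this part is at most
\begin{equation}\label{eq:pos}
2\iint_{s<t}\EE\int_{\XX^2}\big(u_s(z)^{1+\delta}+u_t^z(x)^{1+\delta}\big)J^+_{x,z}\,\mu^2(\dint(x,z))\,\dint s\,\dint t.
\end{equation}
In the first summand we insert $x$ with a mark in $[s,1]$, which does not affect $u_s(z)$. The Mecke formula and \eqref{eq:Jplus} yield
\begin{align*}
(1-s)\,\EE\int_\XX u_s(z)^{1+\delta}J^+_{x,z}\,\mu(\dint x)
&=\EE\Big[u_s(z)^{1+\delta}\int_\XX J^+_{x,z}(\eta-\delta_x)\,(\eta-\eta_s)(\dint x)\Big]\\
&\leq(k-1)\,\EE[u_s(z)^{1+\delta}D_zF].
\end{align*}
In the second summand we insert $z$ with a mark in $[0,t)$, which turns $u_t^z(x)$ into $u_t(x)$. This gives
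\begin{align*}
t\,\EE\int_\XX u_t^z(x)^{1+\delta}J^+_{x,z}\,\mu(\dint z)
&=\EE\Big[u_t(x)^{1+\delta}\int_\XX J^+_{x,z}(\eta-\delta_z)\,\eta_t(\dint z)\Big]\\
&\leq(k-1)\,\EE[u_t(x)^{1+\delta}D_xF].
\end{align*}
The factors $1-s$ and $t$ are exactly those arising in \eqref{eq:pos} from the integration over $t$ and over $s$, respectively. Hence, by \eqref{eq:uL}, the expression \eqref{eq:pos} is at most $4(k-1)L$. Together with \eqref{eq:first} this completes the proof.
\end{proof}

It remains to bound $T$. This is easy if the pivotal sets have bounded measure. In general their measure can be arbitrarily large compared with any function of $L$, and this is where $(S_v)$ is used.

\begin{proposition}[Pivotal set estimate]\label{prop:T}
\begin{itemize}
\item[(i)] If $(S_v)$ holds, then $T\leq C\,vL\log(e+m/L)$.
\item[(ii)] If $\mu(P_y(\xi))\leq\lambda$ for all $y$ and $\xi$, then $T\leq\lambda L$.
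\end{itemize}
\end{proposition}
\begin{proof}
H\"older's inequality on $P_y\times[0,1]$ shows that $A_1(y)A_\delta(y)\leq\mu(P_y)\int_0^1\int_{P_y}u_t^{1+\delta}\,\dint\mu\,\dint t$. Thus (ii) follows from \eqref{eq:DF} and \eqref{eq:uL}.

To prove (i), fix $\alpha\in\{\delta,1\}$ and $t\in(0,1)$. We abbreviate
$$
r:={1+\delta\over\alpha}>1,\qquad p':={p\over1+\delta},\qquad b:=(r-1)p',\qquad\varepsilon:=1-t,\qquad u:=u_t,\qquad q:=\varepsilon\int_\XX u^2\,\dint\mu.
$$
Given $\cF_t$, the function $u$ is deterministic and $\eta-\eta_t$ is a Poisson process with intensity measure $\varepsilon\mu$. A conditional application of \eqref{eq:chaos} gives $q\leq\VV(F\,|\,\cF_t)\leq\EE[\hF^2\,|\,\cF_t]$, and therefore
\begin{equation}\label{eq:q}
\EE[q^{p/2}]\leq m.
\end{equation}

\emph{Step 1: Level sets.} For $a>0$ let
$$
H(a):=\sup\Big\{\int_Ru^\alpha\one\{u\leq a\}\,\dint\mu:R\in\cR,\ \eta(R)=0\Big\}.
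$$
This is jointly measurable, as the supremum can be restricted to $\cR_0$. The sets $S_j:=\{2^{-j-1}a<u\leq2^{-j}a\}$, $j\geq0$, satisfy $\varepsilon\mu(S_j)\leq4^{j+1}q/a^2$. Let $X_j$ be the random variable of Lemma \ref{lem:net} for the restriction of $\eta-\eta_t$ to $S_j$. Then $H(a)\leq\varepsilon^{-1}\sum_{j\geq0}(2^{-j}a)^\alpha X_j$. The lemma and Minkowski's inequality, both applied conditionally with exponent $\max\{b,1\}$, give
\begin{equation}\label{eq:H}
\EE[H(a)^b\,|\,\cF_t]^{1/b}\leq{Cv\,a^\alpha\over\varepsilon}\sum_{j\geq0}2^{-j\alpha}\log\Big(e+{4^{j+1}q\over a^2}\Big)\leq{Cv\,a^\alpha\over\varepsilon}\log\Big(e+{q\over a^2}\Big).
\end{equation}
Here $a$ may be $\cF_t$-measurable.

\emph{Step 2: Reduction to first-order differences.} Every finite measure $\rho$ on $(0,\infty)$ satisfies
$$
\rho((0,\infty))^r\leq r\int\rho((0,a])^{r-1}\,\rho(\dint a),
$$
as one sees by the quantile transformation. We apply this to the image of the measure $u^\alpha\one_{P_y}\,\mu$ under $u$. For this measure $(S_v)$ implies $\rho((0,a])\leq H(a)$. Hence
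$$
A_{\alpha,t}(y)^r\leq r\int_{P_y}u(z)^\alpha H(u(z))^{r-1}\,\mu(\dint z).
$$
Here and in the rest of the proof, integrals with respect to $\mu$ are restricted to $\{u>0\}$. We integrate over $y$ using \eqref{eq:DF}, apply H\"older's inequality with exponents $p$ and $p'$, and then use \eqref{eq:H} with $a=u(z)$. Since $\alpha p'+\alpha b=p$, we obtain
\begin{align}
\EE\int_\YY A_{\alpha,t}^r\,\dint\zeta
&\leq r\,\EE\int_\XX D_zF\;u(z)^\alpha H(u(z))^{r-1}\,\mu(\dint z)\notag\\
&\leq C\Big({v\over\varepsilon}\Big)^{r-1}L^{1/p}\Big(\EE\int_\XX u^p\log^b\Big(e+{q\over u^2}\Big)\,\dint\mu\Big)^{1/p'}.\label{eq:Ar}
\end{align}

\emph{Step 3: The logarithm.} For all $x\geq0$ and $K>0$,
$$
\log^b(e+x)\leq C\log^b(e+K)\,\big(1+x^{\delta/2}/K\big).
$$
Indeed, with $w:=1+x^{\delta/2}/K$ we have $e+x\leq((e+K)w)^{2/\delta}$ and $(1+\log w)^b\leq Cw$. By \eqref{eq:q},
$$
\EE\int_\XX u^p\Big({q\over u^2}\Big)^{\delta/2}\dint\mu={1\over\varepsilon}\EE[q^{p/2}]\leq{m\over\varepsilon}.
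$$
We choose $K=m/(\varepsilon L)$ and use \eqref{eq:uL}. Then the last expectation in \eqref{eq:Ar} is at most $CL\log^b(e+m/(\varepsilon L))$. Consequently,
$$
\|A_{\alpha,t}\|_{L^r(\PP\otimes\zeta)}\leq CL^{1/r}\Big(v\log\Big(e+{m\over L}\Big)\Big)^{1-1/r}\Big({1+\log(1/\varepsilon)\over\varepsilon}\Big)^{1-1/r}.
$$
The last factor is integrable over $\varepsilon\in(0,1)$. So Minkowski's inequality gives
$$
\|A_\alpha\|_{L^r(\PP\otimes\zeta)}\leq CL^{1/r}\big(v\log(e+m/L)\big)^{1-1/r}.
$$
The exponents $r$ belonging to $\alpha=1$ and $\alpha=\delta$ are conjugate, and (i) follows from H\"older's inequality.
\end{proof}

\section{Moment and normal approximation bounds for hull functionals}\label{sec:main}

We now allow $\zeta$ to be $\sigma$-finite again. In this section $F$ is a square integrable hull functional with $\sigma>0$, and $C_p$ denotes constants depending on $p$ only.

\begin{theorem}[Moment bound]\label{thm:moment}
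Let $p\in(2,3]$ and suppose that $(C_k)$ and $(S_v)$ hold. Then
$$
\EE[|F-\EE[F]|^p]\leq C_p\Big(\sigma^p+\big(k+v\log(ev)\big)\,\EE\int_\XX(D_xF)^p\,\mu(\dint x)\Big).
$$
\end{theorem}
\begin{proof}
We may assume that $L_p<\infty$. Let $\YY_n\uparrow\YY$ be sets of finite measure, and let $F_n$ be the hull functional obtained by restricting $\zeta$ to $\YY_n$. Then $F_n\uparrow F$, so that $F_n\to F$ in $L^2$, and $D_xF_n\uparrow D_xF$ by \eqref{eq:DF}. Thus the variances and the Lyapunov ratios converge. By Fatou's lemma and scaling it suffices to work in the setting of Section \ref{sec:Lp}, where $m<\infty$.

We apply Propositions \ref{prop:stein} and \ref{prop:T} with $f(a)=a|a|^\delta/(1+\delta)$. Since $\EE[|\hF|^\delta]\leq1$, they give
$$
{m\over1+\delta}\leq1+4kL+C_p\,vL\log\Big(e+{m\over L}\Big).
$$
Hence $M:=m/L$ satisfies $M\leq2/L+8k+c\log(e+M)$, where $c=2C_pv$ and we may take $C_p\geq1$. As $c\log(e+M)\leq c\log(2c)+(e+M)/2$, we conclude that
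\begin{equation}\label{eq:mL}
{m\over L}\leq{4\over L}+16k+2c\log(2c)+e.
\end{equation}
This is the assertion.
\end{proof}

\begin{remark}
The moment bounds in \cite{APS,GST} hold for all Poisson functionals and all $p\geq2$. They control $\|F-\EE[F]\|_p$ by $\|V\|_{p/2}^{1/2}$, where $V$ is the sum of $\int(D_xF)^2\,\mu(\dint x)$ and $\int(F(\eta)-F(\eta-\delta_x))^2\,\eta(\dint x)$. Both $\sigma^p$ and $\EE\int(D_xF)^p\,\mu(\dint x)$ are at most $\EE[V^{p/2}]$. So, within its range and up to its constants, Theorem \ref{thm:moment} sharpens these bounds to the form of Rosenthal's inequality, with the true variance as leading term.
\end{remark}

\begin{theorem}[Normal approximation]\label{thm:clt}
Let $p\in(2,3]$ and suppose that $(C_k)$ holds.
\begin{itemize}
\item[(i)] If $(S_v)$ holds, then
$$
d_W(\hF,N)\leq C_p\Big(k+v\log\Big(e+{1\over L_p}\Big)\Big)L_p.
$$
\item[(ii)] If $\mu(P_y(\xi))\leq\lambda$ for all $y$ and $\xi$, then $d_W(\hF,N)\leq(8k+4\lambda)L_p$.
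\end{itemize}
\end{theorem}
\begin{proof}
By the approximation in the previous proof we may again work in the setting of Section \ref{sec:Lp}. For a $1$-Lipschitz function $h$, Stein's equation $f'(a)-af(a)=h(a)-\EE[h(N)]$ has a solution such that $|f'|\leq1$ and $f'$ is $2$-Lipschitz \cite[Lemma 2.4]{CGS}. Then Proposition \ref{prop:stein} applies to $f/2$, and
$$
d_W(\hF,N)\leq8kL+4T.
$$
Part (ii) now follows from Proposition \ref{prop:T} (ii). In part (i) we may assume that $(k+v)L\leq1$, because $d_W(\hF,N)\leq2$. Then \eqref{eq:mL} gives $m/L\leq C_pL^{-2}$, and Proposition \ref{prop:T} (i) yields $T\leq C_p\,vL\log(e+1/L)$.
\end{proof}

By \eqref{eq:chaos}, the ratio $L_p$ can be bounded by moments of the add-one cost alone:
\begin{equation}\label{eq:Lbound}
L_p\leq\Big(\int_\XX(\EE[D_xF])^2\,\mu(\dint x)\Big)^{-p/2}\int_\XX\EE[(D_xF)^p]\,\mu(\dint x).
\end{equation}

\section{Applications to stochastic geometry models}\label{sec:appl}

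We write $\ell_i$ for the $i$-dimensional Lebesgue measure and $B^i$ for the $i$-dimensional unit ball. For a compact convex set $K\subset\RR^d$ and $i\in\{1,\ldots,d\}$, Kubota's formula \cite{SW} expresses the \textbf{$i$-th intrinsic volume} as
\begin{equation}\label{eq:kubota}
{V_i(K)\over V_i(B^d)}={\EE[\ell_i(K|E)]\over\ell_i(B^i)}.
\end{equation}
Here $K|E$ is the orthogonal projection of $K$ onto a uniform random $i$-dimensional linear subspace $E$.

\subsection{Poisson polytopes}

\begin{theorem}[Lyapunov theorem for convex hulls]\label{thm:hull}
Let $\eta$ be a Poisson process in $\RR^d$ with finite intensity measure. Let $F=\zeta(\conv(\eta))$ for a $\sigma$-finite Borel measure $\zeta$, or $F=V_i(\conv(\eta))$ for some $i\in\{1,\ldots,d\}$. Suppose that $F$ is square integrable with variance $\sigma^2>0$. Then, for $p\in(2,3]$,
$$
d_W(\hF,N)\leq C_p\,d\,L_p\log\Big(e+{1\over L_p}\Big)\qquad\text{and}\qquad\EE[|\hF|^p]\leq C_p\big(1+d\log(ed)\,L_p\big),
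$$
where $C_p$ depends on $p$ only.
\end{theorem}
\begin{proof}
The $\zeta$-content is the hull functional with $I_y(\xi)=\one\{y\in\conv(\xi)\}$. By \eqref{eq:kubota}, $V_i(\conv(\xi))$ is a hull functional on the space of pairs $(E,y)$ with $y\in E$, where $I_{(E,y)}(\xi)=\one\{y\in\conv(\xi)|E\}$. We treat both cases together by putting $E=\RR^d$ in the first one. Carath\'eodory's theorem gives $(C_{d+1})$.

Let $\cR$ be the class of open half-spaces. It has VC dimension $d+1$, and it is separable, with the half-spaces having rational parameters as $\cR_0$. If the pivotal set of $(E,y)$ is non-empty, then $y\notin\conv(\xi)|E$. So there are $w\in E\setminus\{0\}$ and $c\in\RR$ with $\langle w,z\rangle<c<\langle w,y\rangle$ for all points $z$ of $\xi$. The half-space $R=\{\langle w,\cdot\rangle>c\}$ satisfies $\xi(R)=0$, and no point outside $R$ is pivotal. Thus $(S_{d+1})$ holds, and Theorems \ref{thm:moment} and \ref{thm:clt} apply.
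\end{proof}

For smooth convex bodies in a fixed dimension, rates without logarithmic factors are known \cite{LSY}. The next result shows that for general measures Theorem \ref{thm:hull} gives the correct order.

\begin{theorem}[Optimality]\label{thm:sharp}
For each $d\geq15$ there is a sequence of pairs $(\mu,\zeta)$ of finite measures on $\RR^d$ along which $F=\zeta(\conv(\eta))$ satisfies $L_3\to0$ and
$$
d_W(\hF,N)\geq10^{-3}\,d\,L_3\log{1\over L_3}.
$$
\end{theorem}
\begin{proof}
The dimension is fixed, and asymptotic notation refers to an integer parameter $s\to\infty$. Put $g:=\lfloor d/15\rfloor$, $r:=16^s$ and $M:=sr$.

\emph{Step 1: A set system.} In the grid $\{1,\ldots,s\}\times\{0,\ldots,M-1\}$ consider the $sr^2$ lines
$$
\{(l,j):j\equiv a+cl\ \ (\operatorname{mod}M)\},\qquad0\leq a<M,\quad0\leq c<r.
$$
Each line has $s$ points and each point lies on $r$ lines. Two different lines share at most one point, because $|(c-c')(l-l')|<M$. The polynomial
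$$
{1\over2}-(j-a-cl)^2(j-a-cl+M)^2
$$
is positive on the line and negative on the rest of the grid. We embed the grid into $\RR^{15}$ by the $15$ monomials in $(l,j)$ of degree at most $4$. Then this polynomial becomes a linear function.

Place $g$ copies of the embedded grid in orthogonal subspaces of $\RR^d$. Their union $\cG$ has $n:=gs^2r$ points. By a \emph{block} we mean a union of $g$ lines, one from each copy. Adding the corresponding linear functions, we find for each block $\Lambda$ a unit vector $w_\Lambda$ such that $\langle w_\Lambda,\cdot\rangle$ is positive on $\Lambda$ and negative on $\cG\setminus\Lambda$.

\emph{Step 2: The measures.} Choose $\varepsilon\in(0,1)$ smaller than all numbers $\langle w_\Lambda,x\rangle$ with $x\in\Lambda$, and let
$$
Q:=[-1,1]^d\cap\bigcap_\Lambda\{\langle w_\Lambda,\cdot\rangle\leq\varepsilon\}.
$$
The vectors $w_\Lambda$ are distinct, so $\varepsilon w_\Lambda$ lies in the relative interior of a facet of $Q$. Hence, for sufficiently small $\tau>0$, the point $y_\Lambda:=(\varepsilon+\tau)w_\Lambda$ belongs to $\conv(Q\cup\{x\})$ for every $x\in\Lambda$. It does not belong to $\conv(Q\cup(\cG\setminus\Lambda))$. Let $\zeta$ be the counting measure on the points $y_\Lambda$. Let $\mu$ give mass $\log2$ to each point of $\cG$ and mass $t$ to each vertex of $Q$.

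If all vertices of $Q$ are occupied, $F$ is the number of blocks hit by $\eta$. Let $t\to\infty$ with $s$ fixed. Since $F$ is bounded, the vertices of $Q$ contribute at most a constant times $te^{-t}$ to $\EE\int(D_xF)^3\,\mu(\dint x)$. Thus $L_3$ and $d_W(\hF,N)$ converge to the corresponding quantities for the number of blocks hit. It therefore suffices to prove the claim for this number, with the constant $1/720$.

\emph{Step 3: The distance to the Gaussian law.} For $x\in\cG$ put $\epsilon_x=1$ if $x$ is unoccupied and $\epsilon_x=-1$ otherwise. These signs are independent and symmetric. The number of blocks hit is an affine function of
$$
G:=(sr^2)^{-g}\sum_\Lambda\prod_{x\in\Lambda}(1+\epsilon_x)=G_1\cdots G_g,
$$
where the independent factors $G_j$ are the analogous averages over the lines of a single copy. Expanding the products gives
$$
G=1+\beta Z+R,\qquad Z:={1\over\sqrt n}\sum_{x\in\cG}\epsilon_x,\qquad\beta:=\sqrt{g\over r}={gs\over\sqrt n},
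$$
where $R$ collects the terms of degree at least two. As two points determine at most one line, we have $\EE[G_j^2]=1+1/r+(2^s-s-1)/(sr^2)$. Therefore
$$
\EE[(R/\beta)^2]=\beta^{-2}\big(\EE[G_1^2]^g-1-\beta^2\big)=O(2^s/r)=o(\beta).
$$
In particular, $\VV(G)=\beta^2(1+o(\beta))$, and the standardized variable $\widehat G$ differs from $Z+R/\beta$ by $o(\beta)$ in $L^2$. Taylor's formula and the symmetry of $Z$ give
$$
\EE[\sin\widehat G]=\beta^{-1}\EE[R\cos Z]+o(\beta).
$$
For $A\subset\cG$ we have $\EE[e^{{\rm i}Z}\prod_{x\in A}\epsilon_x]=({\rm i}\vartheta)^{|A|}\cos^n(n^{-1/2})$, where $\vartheta:=\tan(n^{-1/2})$. Each block has $gs$ points, so
$$
\EE[R\cos Z]=\cos^n(n^{-1/2})\operatorname{Re}\big((1+{\rm i}\vartheta)^{gs}-1\big)=-\Big({1\over2\sqrt e}+o(1)\Big)\beta^2.
$$
Thus $d_W(\widehat G,N)\geq|\EE[\sin\widehat G]|\geq gs/(4\sqrt n)$ for large $s$.

\emph{Step 4: The Lyapunov ratio.} If $x$ belongs to the first copy, then
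$$
|D_xG|=\one\{\epsilon_x=1\}\,{2^s\over sr^2}\,Y_x\,G_2\cdots G_g,
$$
where $Y_x$ counts the lines through $x$ whose other points are all unoccupied. The factors are independent. The variable $Y_x$ is binomial with parameters $r$ and $2^{1-s}$, and its mean tends to infinity. Moreover, $0\leq G_j\leq2^s$ and $\EE[G_j]=1$ imply $1\leq\EE[G_j^3]\leq1+(3+2^s)\VV(G_j)=1+o(1)$. Hence $\EE[|D_xG|^3]=(4+o(1))(sr)^{-3}$. As $\beta=\sqrt n/(sr)$, it follows that
$$
L_3={4\log2+o(1)\over\sqrt n}.
$$
For large $s$ we thus have $L_3\leq3/\sqrt n$ and $\log(1/L_3)\leq2s$. Since $g\geq d/30$, Step 3 yields $d_W(\widehat G,N)\geq d\,L_3\log(1/L_3)/720$.
\end{proof}

\subsection{Poisson polytopes in high dimensions}

Since Theorem \ref{thm:hull} is linear in $d$, it can be used when the dimension grows. We illustrate this with the model (Bd) of \cite{GST} for the unit ball. A central limit theorem for a related covering model, in dimensions at most logarithmic in the number of points, was proved in \cite{HT}.

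\begin{proposition}[Normal approximation for the intrinsic volumes]\label{prop:sphere}
Let $d\geq2$, $i\in\{1,\ldots,d\}$ and $\gamma\geq3$. Let $\mu$ be $\gamma$ times the uniform distribution on $\SS^{d-1}$, and let $F=V_i(\conv(\eta))$. Then
$$
d_W(\hF,N)\leq\Big({ed\over i}\Big)^{Ci}\,{(\log\gamma)^{13}\over\sqrt\gamma},
$$
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
We write $a\preceq b$ if $a\leq(ed/i)^{Ci}\,b$ for an absolute constant $C$. Since $(ed/i)^i\geq\max\{ed,e^i\}$, this notation absorbs fixed powers of $d$ and of $e^i$. We divide $F$ by $V_i(B^d)$, put $\Pi:=\conv(\eta)$ and fix $x\in\SS^{d-1}$.

Let $\omega_j(\theta)$ be the normalized measure of an open cap of angular radius $\theta$ on $\SS^{j-1}$, which equals $1$ for $\theta>\pi$. We use the elementary estimates
\begin{equation}\label{eq:caps}
{1\over2}\Big({\theta\over\pi}\Big)^{j-1}\leq\omega_j(\theta)\leq\theta^{j-1},\qquad\omega_d(c\theta)\leq c^{d-1}\omega_d(\theta)\qquad(0<\theta\leq\pi,\ c\geq1).
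\end{equation}
Let $E$ be as in \eqref{eq:kubota} and independent of $\eta$. Write $x|E=(\cos\varphi)\,w$ with a unit vector $w\in E$ and $\varphi\in[0,\pi/2]$. We claim that, for $0<\theta\leq\pi/2$,
\begin{equation}\label{eq:angle}
\omega_d(\theta)\leq\PP(\varphi<\theta)\,\theta^{i-1}\preceq\omega_d(\theta).
\end{equation}
Indeed, a uniform unit vector $U$ in $E$ is uniform on $\SS^{d-1}$. If $\angle(U,x)<\theta$, then $\varphi<\theta$ and $\angle(U,w)<\theta$. Conversely, $\varphi<\theta$ and $\angle(U,w)<i\theta/d$ imply $\angle(U,x)<(1+i/d)\theta$. Both inequalities now follow from \eqref{eq:caps}.

Let $\Theta\in(0,\pi]$ be the largest angular radius of an open cap without points of $\eta$, and put $X:=\gamma\omega_d(\Theta)$. Lemma \ref{lem:net} gives $\|X\|_9\leq Cd\log\gamma$.

\emph{Upper bound for $D_xF$.} Suppose that $\Theta<\pi/2$, so that $\Pi\supset(\cos\Theta)B^d$. If $y$ lies in $\conv(\Pi\cup\{x\})|E$ but not in $\Pi|E$, there is a unit vector $u\in E$ with $\cos\Theta<\langle u,y\rangle\leq\langle u,x\rangle$. This forces $\varphi<\Theta$, $\cos\Theta<|y|\leq1$ and $\angle(y,w)<2\Theta$. Averaging over $E$ with $\eta$ fixed and using \eqref{eq:angle}, we get
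$$
D_xF\leq\PP(\varphi<\Theta\,|\,\eta)\,(1-\cos^i\Theta)\,\omega_i(2\Theta)\preceq\Theta^2\omega_d(\Theta)\preceq(X/\gamma)^{d+1\over d-1}.
$$
The resulting bound also holds for $\Theta\geq\pi/2$, since $D_xF\leq1$. Therefore
\begin{equation}\label{eq:up}
\|D_xF\|_3\preceq(\log\gamma)^3\,\gamma^{-{d+1\over d-1}}.
\end{equation}

\emph{Lower bound for $\EE[D_xF]$.} Choose an absolute constant $C_0\geq1$ with $\PP(X>C_0d\log\gamma)\leq1/10$. We may assume that $C_0d\log\gamma\leq\gamma e^{-i}/2$, as otherwise the asserted bound exceeds $2$ for suitable $C$. Define $\theta_0\leq\theta_1$ by
$$
\gamma\omega_d(\theta_0)=1,\qquad\gamma\omega_d(\theta_1)=C_0d\log\gamma.
$$
Put $\kappa:=1-i/(2d)$, so that $\kappa^{d-1}\geq e^{-i}$. From \eqref{eq:caps} we obtain $\theta_1\leq\kappa\pi/2$ and
$$
\cos\theta_1\geq{i\over2d},\qquad\theta_0\geq\gamma^{-{1\over d-1}},\qquad(\theta_1/\theta_0)^{i-1}\preceq\log\gamma.
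$$

Fix $E$ with $\varphi<\kappa\theta_0$. With probability at least $1/e-1/10>1/4$, the cap of radius $\theta_0$ around $w$ is empty and $\Theta\leq\theta_1$. In this case $\Pi|E$ lies in $\{\langle w,\cdot\rangle\leq\cos\theta_0\}$ and contains the centred ball of radius $\cos\theta_1$ in $E$. Consider the tangent cone from $x|E$ to this ball. Its part beyond the hyperplane $\{\langle w,\cdot\rangle=\cos\theta_0\}$ is gained by adding $x$. This part is a circular cone of height
$$
h=\cos\varphi-\cos\theta_0\geq{i\,\theta_0^2\over2\pi d}
$$
and base radius at least $h\cot\theta_1\geq hi/(2d\theta_1)$. Since $\ell_i(B^i)\leq2\ell_{i-1}(B^{i-1})$, its volume divided by $\ell_i(B^i)$ is $\succeq\theta_0^{2i}\theta_1^{1-i}$. By \eqref{eq:caps} and \eqref{eq:angle}, $\PP(\varphi<\kappa\theta_0)\geq e^{-i}\gamma^{-1}\theta_0^{1-i}$. Altogether,
\begin{equation}\label{eq:low}
\EE[D_xF]\succeq{\theta_0^2\over\gamma}\Big({\theta_0\over\theta_1}\Big)^{i-1}\succeq(\log\gamma)^{-1}\,\gamma^{-{d+1\over d-1}}.
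\end{equation}

Inserting \eqref{eq:up} and \eqref{eq:low} into \eqref{eq:Lbound} gives $L_3\preceq(\log\gamma)^{12}\gamma^{-1/2}$. The result follows from Theorem \ref{thm:hull}, because $a\mapsto a\log(e+1/a)$ is increasing.
\end{proof}

In particular, there is an absolute constant $C'$ such that, as $d\to\infty$, the volume is asymptotically normal whenever $\gamma\geq e^{C'd}$, and the mean width is asymptotically normal whenever $\gamma\geq d^{C'}$.

\subsection{Poisson cylinder models}

Let $\eta$ be a stationary Poisson process of cylinders $Z(x)$ in $\RR^d$, as in \cite{GST}. Each cylinder is a rotated and translated product of a compact base in $\RR^{d-j}$ with $\RR^j$, where $j\in\{0,\ldots,d-1\}$. The case $j=0$ is the Boolean model. We denote the intensity by $\gamma$ and the typical base by $\Xi$, and assume that
$$
\lambda:=\gamma\,\EE[\ell_{d-j}(\Xi)]>0,\qquad\EE[\ell_{d-j}(\Xi+B^{d-j})]<\infty.
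$$
Fix a compact window $W$ of positive volume. The cylinders hitting $W$ form a Poisson process with finite intensity measure $\mu$. Let $F$ be the volume of the part of $W$ covered by the cylinders, and put $a(x):=\ell_d(Z(x)\cap W)$.

\begin{proposition}[Normal approximation for the volume]\label{prop:cyl}
For $p\in(2,3]$,
$$
d_W(\hF,N)\leq(8+4\lambda)\,e^{(p-1)\lambda}\Big(\int a^2\,\dint\mu\Big)^{-p/2}\int a^p\,\dint\mu.
$$
If $\EE[\ell_{d-j}(\Xi)^p]<\infty$ and $W$ is replaced by $rW$, the right hand side is $O(r^{-(d-j)(p-2)/2})$ as $r\to\infty$.
\end{proposition}
\begin{proof}
The volume $F$ is a hull functional on $\YY=W$ satisfying $(C_1)$. The pivotal set of $y$ is contained in $\{x:y\in Z(x)\}$, which has measure $\lambda$. Moreover, $\EE[D_xF]=e^{-\lambda}a(x)$ and $D_xF\leq a(x)$. The first claim thus follows from Theorem \ref{thm:clt} (ii) and \eqref{eq:Lbound}.

For the window $rW$ with $r\geq1$ we have $\int a\,\dint\mu=\lambda r^d\ell_d(W)$ and $\mu(\XX)=O(r^{d-j})$. By the Cauchy--Schwarz inequality, $\int a^2\,\dint\mu$ is at least a positive constant times $r^{d+j}$. A cylinder with base $K$ satisfies $a(x)\leq\ell_{d-j}(K)(r\operatorname{diam}W)^j$. Hence, by Fubini's theorem,
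$$
\int a^p\,\dint\mu\leq\gamma\,\EE[\ell_{d-j}(\Xi)^p]\,(r\operatorname{diam}W)^{j(p-1)}\,r^d\ell_d(W).
$$
Combining the two estimates proves the second claim.
\end{proof}

The rate $r^{-(d-j)/2}$ is known under stronger moment assumptions from \cite{BST,HS}. For spherical bases, stationarity and the dependence on $\lambda$ can be avoided. Whether $y$ lies in such a cylinder is decided by the sign of a quadratic polynomial in $y$, whose coefficients depend on the cylinder. So the sets $\{x:y\in Z(x)\}$ are preimages of half-spaces under a fixed map into $\RR^{(d+1)(d+2)/2}$, and $(S_v)$ holds with $v=(d+1)(d+2)/2+1$. Theorem \ref{thm:clt} (i) then gives
$$
d_W(\hF,N)\leq C_p\,d^2L_p\log(e+1/L_p),\qquad p\in(2,3],
$$
for every Poisson process of cylinders with spherical bases that has finite intensity measure and $\VV(F)>0$.

\end{document}
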